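# Short Solutions for Subset-Sum over Powers of a Finite Group

Claude

*Autonomous unpublished manuscript*

**Abstract** We study subset-sum over $T^r$, where $T$ is a fixed finite group and the chosen items are multiplied in the order of the input. We show that every instance with a solution has one with at most $2^{r^{o(1)}}$ items. For non-solvable $T$, the earlier bounds known to us are exponential in $r$. It follows, unconditionally, that the weights in the $\mathsf{AC}^0$ reduction of Buhrman, Loff and Torenvliet from formula satisfiability to symmetric subset-sum cannot be replaced by polylogarithmically many $\mathsf S_5$ constraints. We also give an application to read-once permutation branching programs and, using the classification of finite simple groups, an extension to groups of bounded exponent.

**Keywords** Symmetric subset-sum · Ordered Davenport constant · Permutation branching programs · Constant-depth reductions

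## 1 Introduction

In the symmetric subset-sum problem of Buhrman, Loff and Torenvliet [5], each item has an integer weight and a *pattern* in $\mathsf S_5$. We must choose items whose weights have a given sum, and whose patterns, multiplied in the order of the input, have a given product. Theorem 6 of [5] gives an $\mathsf{AC}^0$ reduction to this problem from $\mathsf{NC}_1\text{-}\mathsf{SAT}(S,k)$, the satisfiability of size-$S$ formulas in $k$ variables. It uses weights of only $O(k\log S)$ bits.

In that reduction the patterns evaluate the formula, by Barrington's theorem [3], and the weights force a solution to execute every instruction consistently. The weights can be absorbed into the patterns, at the price of a larger symmetric group with elements of large order [5, Observation 1].

Are such elements needed? Suppose that we remove the weights and give each item $r$ patterns, so that we work in $\mathsf S_5^{\,r}$. One copy of $\mathsf S_5$ can evaluate any formula, so one might expect polylogarithmically many copies to be able to check that no instruction was skipped. This leads us to ask *how many items patterns alone can force into a solution*. We obtain the following:

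**Theorem 1** *For every finite group $T$ there is a constant $c$ such that, for $r\ge 4$, every instance of subset-sum over $T^r$ that has a solution has one with fewer than*
$$2^{\,2^{c\sqrt{\log r\,\log\log r}}}=2^{r^{o(1)}}$$
*items. The same bound holds for the ordered Davenport constant $D(T^r)$.*

Here $D(G)$ is the least $n$ such that every sequence of $n$ elements of $G$ has a non-empty subsequence whose product, in the given order, is the identity. For comparison, $\mathsf S_5^{\,r}$ is a subgroup of $\mathsf S_{5r}$, where one element of large order already gives $D(\mathsf S_{5r})\ge 2^{\Omega(\sqrt{r\log r})}$. We do not claim that Theorem 1 is tight, but it suffices to settle the question about weights.

**Theorem 2** *Fix a finite group $T$. For no $k\ge1$ is there an $\mathsf{AC}^0$ many-one reduction, even a non-uniform one, from $\mathsf{NC}_1\text{-}\mathsf{SAT}(S,k)$ to symmetric subset-sum with patterns in $T^r$, $r=(\log S)^{O(1)}$, and non-negative weights and weight target of $o(\log S)$ bits.*

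Good bounds on $D(G)$ have come from algebra. Olson [17] determined it for abelian $p$-groups, and his group-algebra argument gives an upper bound for all $p$-groups [6, 8]. His result implies that $D(T^r)$ is polynomial in $r$ for solvable $T$. For non-solvable $T$ we know of no earlier bound better than $2^{O(r)}$, which is what the pigeonhole principle gives. That bound proves Theorem 2 only for $r=o(\log S)$. The hitting set of Braverman et al. [4] for regular branching programs also gives $2^{O(r)}$. Work on the *small* Davenport constant, such as [18], allows the subsequence to be rearranged, and so does not bound $D(G)$ from above.

On the algorithmic side, Włodarczyk [20] used bounded element order to obtain short solutions over $\mathbb Z_k^k$, and gave evidence that subset-sum over $\mathsf S_k$ has no short certificates. Lohrey [15] studies solvable permutation groups with the number of chosen items as the parameter.

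The difficulty in the non-solvable case is that an item can be used only once, and only in its place, so we cannot form powers, inverses or commutators. We get around this with pairs of subsequences whose products differ in few coordinates. There are few possible differences, so they must recur, and then they can be used as reusable generators. Whatever they fail to control is passed to smaller instances. The tools are classical: Scott's description of subdirect products [19], the commutator argument that bounds the diameter of $T^r$ [2], and local expansion in Cayley graphs [1].

Section 2 has the preliminaries. In Section 3 we prove Theorem 1 and extend it to groups of bounded exponent. Section 4 contains Theorem 2 and the application to branching programs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $e$ is the identity of any group. A product over a set of indices is always taken in increasing order.

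### 2.1 Subset-Sum with Many Patterns

**Definition 1** An instance of *subset-sum over a group $G$* consists of items $g_1,\dots,g_n\in G$ and a target $\Sigma\in G$. A solution is a set $A\subseteq[n]$ with $\prod_{i\in A}g_i=\Sigma$. In *symmetric subset-sum with patterns in $G$ and $b$-bit weights* we are also given $w_1,\dots,w_n,W\in\{0,\dots,2^b\}$, and we also require $\sum_{i\in A}w_i=W$.

The problem of [5] has $G=\mathsf S_5$. We allow items of weight zero, which makes Theorem 2 stronger.

### 2.2 The Ordered Davenport Constant

**Observation 1** *Let $G$ be finite. Then $D(G)\le|G|$, and $D(H)\le D(G)$ for every subgroup $H$. If $H$ is normal, then $D(G)\le D(H)\,D(G/H)$.*

The first bound holds because two prefix products must coincide. For the last, cut the sequence into $D(H)$ intervals of length $D(G/H)$. Each has a non-empty subsequence with product in $H$, and we apply the definition of $D(H)$ to these products.

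The next lemma relates $D(G)$ to the size of solutions. Given $\alpha_i,\beta_i\in G$ and $x\in\{0,1\}^n$, let $\Pi(x)=\gamma_1\cdots\gamma_n$, where $\gamma_i=\alpha_i$ if $x_i=0$ and $\gamma_i=\beta_i$ otherwise.

**Lemma 1** *For all $x,y\in\{0,1\}^n$ there is an $x'$ with $\Pi(x')=\Pi(y)$ that differs from $x$ in fewer than $D(G)$ positions, and only in positions where $y$ does.*

*Proof* Among the strings with product $\Pi(y)$ that differ from $x$ only where $y$ does, let $x'$ be closest to $x$. Let $\gamma_i$ be the factor chosen by $x'_i$, and $\bar\gamma_i$ the other one. Put $p_i=\gamma_1\cdots\gamma_i$ and $h_i=p_{i-1}\bar\gamma_ip_i^{-1}$. By telescoping, flipping the bits of $x'$ in a set $A$ changes its product to
$$\Big(\prod_{i\in A}h_i\Big)\,\Pi(x').\tag{1}$$
If $x'$ and $x$ differed in $D(G)$ positions, we could flip a non-empty set of these without changing the product. This contradicts the choice of $x'$. □

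Take $\alpha_i=e$, $\beta_i=g_i$ and $x=0^n$. We see that an instance of subset-sum over $G$ that has a solution has one with at most $D(G)-1$ items.

This is exact. If $h_1,\dots,h_n$ has no non-empty subsequence with product $e$, set $p_0=e$, $p_i=h_i^{-1}p_{i-1}$ and $g_i=p_{i-1}^{-1}p_i$. By (1), the target $p_n$ is reached only by taking all $n$ items. So it remains to bound $D(T^r)$.

### 2.3 Subgroups of a Power of a Simple Group

From here until the end of Section 3.2, $T$ is a non-abelian simple group of order $\tau$, and implied constants depend only on $T$. The *support* of $h\in T^r$ is the set of coordinates $c$ with $h_c\ne e$.

Let $H\le T^r$. A coordinate is *full* if $H$ projects onto $T$ there. Two full coordinates $c,d$ are *linked* if some automorphism $\alpha$ of $T$ satisfies $h_d=\alpha(h_c)$ for all $h\in H$. The classes of this equivalence relation are the *strips* of $H$, and $\dim H$ is their number. For a strip $\sigma$, let $H[\sigma]$ be the group of elements of $H$ supported within $\sigma$. Directly from the definitions,
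$$\text{if } H'\le H,\text{ then every strip of }H'\text{ is a union of strips of }H.\tag{2}$$

Put $\Delta=\tau^2(4\tau)^{\lceil\log r\rceil}=r^{O(1)}$. The following lemma is well known [2, 19], and we include its proof.

**Lemma 2** *Let $H\le T^r$ be generated by $X$, let $\sigma$ be a strip of $H$, and let $c\in\sigma$. Then $h\mapsto h_c$ is an isomorphism from $H[\sigma]$ onto $T$. Every element of $H[\sigma]$ is a product of at most $\Delta$ elements of $X\cup X^{-1}$.*

*Proof* The map is injective because the coordinates of $\sigma$ are linked. Say that a set $Y$ of coordinates has *cost at most $\ell$* if every $t\in T$ is the value at $c$ of a word of length at most $\ell$ that is trivial on $Y$. It suffices to show that $[r]\setminus\sigma$ has cost at most $\Delta$. The empty set has cost at most $\tau$.

Let $d\notin\sigma$. The set $\{h_c: h\in H,\ h_d=e\}$ is a normal subgroup of $T$. If it were trivial, $h_d\mapsto h_c$ would be a homomorphism from a subgroup of $T$ onto $T$, and $d$ would be linked to $c$. So it is all of $T$. The projection of $H$ to $\{c,d\}$ has order at most $\tau^2$, and hence $\{d\}$ has cost at most $\tau^2$.

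The commutator of a word trivial on $Y$ and a word trivial on $Y'$ is trivial on $Y\cup Y'$. Every element of $T$ is a product of at most $\tau$ commutators. So if $Y$ and $Y'$ have cost at most $\ell$, their union has cost at most $4\tau\ell$. Merging the coordinates along a balanced binary tree completes the proof. □

A *diagonal* is a subgroup $V\le T^r$ isomorphic to $T$. Each coordinate projection of $V$ is trivial or an isomorphism. So all its non-identity elements have the same support, which is the unique strip of $V$. Each $H[\sigma]$ is a diagonal.

Fix an integer $m\ge2$. Call a strip *small* if it has at most $m$ coordinates, and a diagonal small if its strip is. A small diagonal is specified by at most $m$ pairs of a coordinate and an automorphism, so the number of small diagonals is at most
$$M=(r\,|\mathrm{Aut}\,T|)^m.$$

Let $H^\circ$ be the direct product of the groups $H[\sigma]$ over the small strips of $H$. By Lemma 2, it consists of the elements of $H$ that are trivial outside the small strips. By (2), it contains every small diagonal that lies in $H$. In particular, $H=H^\circ$ if $H$ is generated by small diagonals.

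Let $U$ be the direct product of all proper subgroups of $T$, and put
$$E=D(U^r)\cdot D(T^{\lfloor r/m\rfloor}).$$

**Lemma 3** *Let $H\le T^r$.*

1. *Every sequence of $E$ elements of $H$ has a non-empty subsequence with product in $H^\circ$.*
2. *If $H'\le H$, then at most $2(\dim H-\dim H')$ strips of $H$ fail to be strips of $H'$.*
3. *If $H$ is generated by a set $\mathcal Y$ of small diagonals, then each strip of $H$ is a strip of a group generated by at most $m$ members of $\mathcal Y$.*

*Proof* For item 1, project $H$ to the coordinates that are not full, together with one coordinate from each strip that is not small. The kernel is $H^\circ$, and the image embeds in $U^r\times T^{\lfloor r/m\rfloor}$. Now apply Observation 1.

For item 2, suppose that $a$ strips of $H'$ are strips of $H$ and $a'$ are not. Then $\dim H'=a+a'$, and $\dim H\ge a+2a'$ by (2). Hence $\dim H-a\le2(\dim H-\dim H')$.

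For item 3, let $\sigma$ be a strip and $c\in\sigma$. Choose $V\in\mathcal Y$ whose support contains $c$, and hence $\sigma$. For each $d$ in this support but outside $\sigma$, let $\alpha_d$ be the automorphism with $v_d=\alpha_d(v_c)$ for all $v\in V$. The equation $g_d=\alpha_d(g_c)$ defines a subgroup of $T^r$ that does not contain $H$, so it fails on some $V_d\in\mathcal Y$.

Let $H'$ be generated by $V$ and these at most $m-1$ diagonals $V_d$. By (2), the strip of $c$ in $H'$ lies between $\sigma$ and the support of $V$. It contains none of the coordinates $d$, since the linking automorphism would have to be $\alpha_d$. So it equals $\sigma$. □

## 3 Short Solutions

### 3.1 Switches

Fix a sequence $g_1,\dots,g_n\in T^r$.

**Definition 2** A *switch for $z$ with base $u$* is a pair of non-empty sets $A,A'\subseteq[n]$ whose products are $u$ and $uz$, respectively. It lies *inside* an interval if both sets do.

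**Observation 2** *Suppose that we have switches for the same $z$ inside pairwise disjoint intervals, with bases $u_1,u_2,\dots$ from left to right. Then the product of any non-empty subsequence of the $u_i$ is again the base of a switch for $z$, which uses only indices from the given switches.*

Indeed, we take the first set of every chosen switch but the last, and either set of the last one. This allows us to simplify a base while keeping $z$.

To obtain switches in the first place, put $P=\Delta r\tau+1$.

**Lemma 4** *Let $J_1,\dots,J_P$ be disjoint non-empty intervals, from left to right. Suppose that, for each $j$, the element $z$ is a word of length at most $\Delta$ in the items of $J_j$ and their inverses. Then there is a switch for $z$ that uses only indices from these intervals.*

*Proof* Fix an index in $J_1$. Let $Q_j$ be the set of products obtained by taking this index and any indices from $J_2,\dots,J_j$. If $Q_j$ meets $Q_jz$ for some $j$, we are done, so suppose that it never does.

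For any $Q\subseteq T^r$, the function $\partial(g)=|Qg\setminus Q|$ satisfies $\partial(g^{-1})=\partial(g)$ and $\partial(gh)\le\partial(g)+\partial(h)$. For $Q=Q_j$ we have $\partial(z)=|Q_j|$. So if $j<P$, some item $g$ of $J_{j+1}$ has $\partial(g)\ge|Q_j|/\Delta$. Thus $|Q_{j+1}|\ge(1+1/\Delta)|Q_j|$. It follows that $|Q_P|\ge2^{r\tau}>\tau^r$, a contradiction. □

### 3.2 A Recurrence for Simple Groups

**Theorem 3** *Let $T$ be a non-abelian simple group, and $U$ the direct product of its proper subgroups. If $m\ge2$ and $4m^2\le r$, then*
$$D(T^r)\le r^{O(m^2)}\cdot\Big(D(U^r)\,D(T^{\lfloor r/m\rfloor})\Big)^{16}\cdot D(T^{\lfloor r/2\rfloor}).$$

*Proof* Keep $\Delta,M,E,P$ as above, and set
$$s=16,\qquad N=D(T^{\lfloor r/2\rfloor}),\qquad \ell=\tau\Delta,\qquad L=4sMPE,\qquad K=2M^mr\ell .$$
Consider a sequence of length $n=L^s\cdot4sMN\cdot K^s=r^{O(m^2)}E^{16}N$. We will find a non-empty subsequence with product $e$.

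Partition $[n]$ into nested intervals as follows.

| Interval | Consists of |
|---|---|
| cell of level $0$ | one index |
| cell of level $j+1$, for $0\le j<s$ | $L$ consecutive cells of level $j$ |
| region of height $0$ | $4sMN$ consecutive cells of level $s$ |
| region of height $j+1$, for $0\le j<s$ | $K$ consecutive regions of height $j$ |

The whole sequence is one region of height $s$. We call the constituents of an interval its *children*. For a cell $J$, let $H_J$ be the group generated by its items. Let $\mathcal Y(J)$ be the set of diagonals $H_J[\sigma]$, where $\sigma$ is a small strip of $H_J$. These generate $H_J^\circ$.

*Step 1: Diagonals that recur.* A small diagonal $V$ is *frequent* in a cell $J$ if $V\in\mathcal Y(J')$ for at least $PE$ children $J'$ of $J$. In that case $V\le H_J$, and so $V\le H_J^\circ$.

**Claim 1** If $V$ is frequent in $J$ and $z\in V$, then there is a switch for $z$ inside $J$ with base in $H_J^\circ$.

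Divide $PE$ of these children into $E$ consecutive batches of size $P$. By Lemmas 2 and 4, each batch gives a switch for $z$, and its base is in $H_J$. Lemma 3(1) and Observation 2 now prove the claim.

We next decide which cells are *usable*, working downwards within each region $I_0$ of height $0$. All cells of level $s$ are usable. For $j<s$, a small diagonal is *$j$-available in $I_0$* if it is frequent in at least $N$ usable cells of level $j+1$ in $I_0$. A cell $J\subseteq I_0$ of level $j$ is usable if every member of $\mathcal Y(J)$ is $j$-available in $I_0$. No items are deleted, so the groups $H_J$ do not change.

**Claim 2** Every region of height $0$ contains at least $N$ usable cells of each level.

Let $p_j$ be the fraction of its level-$j$ cells that are not usable. For $j<s$, each such cell $J$ falls under one of three cases.

- Its parent is not usable. This accounts for a fraction of at most $p_{j+1}$.
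- Some member of $\mathcal Y(J)$ is not frequent in the parent. This happens for at most $MPE$ children of each parent, a fraction of at most $1/(4s)$.
- Its parent is usable, and some diagonal that is frequent in the parent is not $j$-available. There are at most $MN$ such parents among at least $4sMN$ cells of level $j+1$, again a fraction of at most $1/(4s)$.

So $p_j\le p_{j+1}+1/(2s)$. Since $p_s=0$, every $p_j$ is at most $1/2$, and the claim follows.

*Step 2: Choosing a region.* For a region $I$ of height $j$, let $\mathcal Y_I$ be the union of the sets $\mathcal Y(J)$ over the usable cells $J\subseteq I$ of level $j$. Note that the height and the level are equal. Let $F_I$ be the group generated by $\mathcal Y_I$.

If $I$ has height $j+1$ and $I'$ is a child of $I$, then $F_{I'}\le F_I$. Indeed, each $V\in\mathcal Y_{I'}$ is frequent in some usable cell $J\subseteq I'$ of level $j+1$, and so $V\le H_J^\circ\le F_I$.

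Let $d_j\in[0,r]$ be the average of $\dim F_I$ over the regions of height $j$. Some $j<s$ has $d_{j+1}-d_j\le r/s$. Hence some region $I$ of height $j+1$ satisfies
$$\frac1K\sum_{I'\text{ child of }I}\big(\dim F_I-\dim F_{I'}\big)\le\frac rs.\tag{3}$$
Fix this $j$ and $I$, and write $F=F_I$. As $F$ is generated by small diagonals, it is the direct product of the groups $F[\sigma]$ over its strips.

Call a strip of $F$ *good* if it is a strip of $F_{I'}$ for at least half of the children $I'$, and *bad* otherwise. By (3) and Lemma 3(2), there are at most $4r/s=r/4$ bad strips.

Suppose first that no strip is good, so that $D(F)\le N$. By Claim 2, $I$ contains $N$ usable cells of level $j+1$. Each has at least $E$ items, so by Lemma 3(1) it has a non-empty subsequence with product in $F$. Some non-empty subsequence of these $N$ products has product $e$, and we are done. From now on we assume that there is a good strip.

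*Step 3: Removing the bad strips.*

**Claim 3** Let $I'$ be a child of $I$, let $z\in V\in\mathcal Y_{I'}$, and let $C$ be a set of at most $m^2$ coordinates. There is a switch for $z$ inside $I'$ whose base lies in $F$, and is trivial on $C$ and on all bad strips.

The diagonal $V$ is frequent in $N$ usable cells of level $j+1$ inside $I'$. By Claim 1, each of them contains a switch for $z$ with base in $F$. Project these bases to $C$ and to one coordinate of each bad strip. This is at most $m^2+r/4\le r/2$ coordinates. By the definition of $N$, some non-empty subsequence of the bases has trivial product on these coordinates. The product is in $F$, so it is trivial on the whole of each bad strip. Observation 2 proves the claim.

*Step 4: Controlling the good strips.* Let $\sigma$ be good. By Lemma 3(3), for at least $K/2$ children $I'$ there is a set of at most $m$ members of $\mathcal Y_{I'}$ which generates a group having $\sigma$ as a strip. There are at most $M^m$ possibilities for this set. So one of them, say $\mathcal W_\sigma$, is contained in $\mathcal Y_{I'}$ for at least $r\ell$ children. We say that these children *suit* $\sigma$.

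We can give the good strips pairwise disjoint intervals, each containing $\ell$ children that suit its strip. To do so, scan the children from the left. As soon as $\ell$ children since the last cut suit some strip that has no interval yet, cut there and give the interval to that strip. Each cut uses up at most $\ell$ suitable children of any other strip. There are at most $r$ strips, so every good strip receives an interval.

**Claim 4** For each good strip $\sigma$ there is a $u_\sigma\in F$, trivial on the bad strips, with the following property. For every $t\in F[\sigma]$, some non-empty subset of the interval of $\sigma$ has product $u_\sigma t$.

Let $H\le F$ be generated by $\mathcal W_\sigma$. Then $H[\sigma]=F[\sigma]$, since one is contained in the other and both have order $\tau$. By Lemma 2, each element of this group is a product of at most $\Delta$ elements from the diagonals in $\mathcal W_\sigma$. Concatenate these $\tau$ words and pad with identities. We get a list $z_1,\dots,z_\ell$ in which every $t\in F[\sigma]$ is the product of a subsequence.

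Let $C$ be the union of the supports of the diagonals in $\mathcal W_\sigma$, so that $|C|\le m^2$. In the $i$-th suitable child of the interval, take the switch for $z_i$ given by Claim 3, and call its base $u_i$. The $u_i$ are trivial on $C$ and the $z_i$ are supported within $C$, so every $u_i$ commutes with every $z_{i'}$. For any $x\in\{0,1\}^\ell$ we can therefore realize the product
$$\prod_{i=1}^{\ell}u_iz_i^{x_i}=(u_1\cdots u_\ell)\prod_{i=1}^{\ell}z_i^{x_i}.$$
The claim follows with $u_\sigma=u_1\cdots u_\ell$.

Finally, list the good strips in the order of their intervals. For any choice of the elements $t_\sigma\in F[\sigma]$, Claim 4 gives a non-empty subsequence with product
$$\prod_{\sigma\text{ good}}u_\sigma t_\sigma\in F.$$
Look at its components in the direct product $F$. On a bad strip the component is trivial. On a good strip $\sigma$ it has the form $a_\sigma t_\sigma b_\sigma$, where $a_\sigma,b_\sigma\in F[\sigma]$ do not depend on any of the $t$'s. Taking $t_\sigma=a_\sigma^{-1}b_\sigma^{-1}$ makes the whole product $e$. □

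### 3.3 Solving the Recurrence

Write $\varphi(r)=\sqrt{\log r\,\log\log r}$.

*Proof of Theorem 1* Call a finite group $T$ *tame* if $\log D(T^r)\le2^{O(\varphi(r))}$ for $r\ge4$. By Lemma 1, it suffices to show that every finite group is tame. By Observation 1, a group is tame if its composition factors are. Groups of prime order are tame, since $D(\mathbb Z_p^r)=r(p-1)+1$ [17].

We treat non-abelian simple groups $T$ by induction on their order. The composition factors of $U$ are smaller than $T$, so $U$ is tame. The function $f(r)=\log D(T^r)$ is non-decreasing, and $f(0)=0$.

Fix $R\ge4$ and put $m=\lceil2^{\varphi(R)}\rceil$. There is an $A=2^{O(\varphi(R))}$ such that, for all $1\le r\le R$,
$$f(r)\le f(\lfloor r/2\rfloor)+16f(\lfloor r/m\rfloor)+A.$$
For $r\ge4m^2$ this follows from Theorem 3, and for smaller $r$ it follows from $f(r)\le r\log\tau$.

Expanding the first term repeatedly gives $f(r)\le\lambda\big(16f(\lfloor r/m\rfloor)+A\big)$, where $\lambda=1+\log R$. After $q=1+\lfloor\log R/\log m\rfloor$ applications of this inequality the argument of $f$ is zero. Hence $f(R)\le A(17\lambda)^q$. Since $q\log(17\lambda)=O(\varphi(R))$, the group $T$ is tame. □

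### 3.4 Groups of Bounded Exponent

The bound extends from direct powers to all finite groups without elements of large order. This is the only place where we rely on the classification of finite simple groups.

**Corollary 1** *For each $q$ there is a constant $c$ such that every finite group $G$ of exponent at most $q$ and order at least $16$ satisfies $\log D(G)\le2^{c\,\varphi(\log|G|)}$.*

*Proof* We use two known consequences of the classification. First, $G$ has a normal series, of length bounded in terms of $q$, in which each factor is a $p$-group or a direct product of non-abelian simple groups [9, 13]. Second, only finitely many finite simple groups have exponent at most $q$ [12]. By Observation 1 and Theorem 1, it remains to treat a $p$-group $H$ of exponent at most $q$.

Here we follow Olson's argument, as in [6]. Let $\nu$ be the nilpotency index of the augmentation ideal of $\mathbb F_p[H]$. Then $(1-h_1)\cdots(1-h_\nu)=0$ for all $h_i\in H$, and the coefficient of the identity shows that $D(H)\le\nu$.

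By the formulas of Jennings and Lazard [11, 14; see 7], we have $\nu=1+(p-1)\sum_i i\log_p|H_i:H_{i+1}|$. Here $H_i=\prod_{jp^a\ge i}\gamma_j(H)^{p^a}$, and $\gamma_j(H)$ is the lower central series. A non-trivial factor in this product has $j\le\log|H|$ and $p^a\le q$. So $H_i$ is trivial for $i>q\log|H|$, and $\nu\le1+q^2\log^2|H|$. □

## 4 Lower Bounds for Reductions and Branching Programs

### 4.1 Weights Are Needed for Constant-Depth Reductions

Short solutions give a small DNF, and a small DNF on top of a constant-depth reduction cannot compute parity.

*Proof of Theorem 2* Suppose that such a reduction exists. It produces $n=S^{O(1)}$ items, with weights of $b=o(\log S)$ bits. Put $D=D(T^r)$. By Theorem 1, $\log D\le(\log S)^{o(1)}$, and so $q=2^b+D$ is $S^{o(1)}$.

An instance that has a solution $y$ has one with at most $q$ items. To see this, let $x$ be obtained from $y$ by dropping the items of weight zero, so that $x$ has at most $2^b$ items. Lemma 1 restores the product of $y$ by putting back fewer than $D$ of the dropped items, which does not change the weight.

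Whether a fixed set of at most $q$ items is a solution depends on $O(q(b+r))$ bits of the instance. So the problem has a DNF of size
$$(n+1)^q\cdot2^{O(q(b+r))}=2^{S^{o(1)}}.$$
Composing with the reduction, we get constant-depth circuits of size $2^{S^{o(1)}}$ for $\mathsf{NC}_1\text{-}\mathsf{SAT}(S,k)$.

Now take a quadratic-size formula for the parity of $p=\Theta(\sqrt S)$ bits. Replace each occurrence of an input bit by $y_1\vee\neg y_1$ or $y_1\wedge\neg y_1$, according to its value. The result is satisfiable exactly when the parity is odd. Hence the parity of $p$ bits has constant-depth circuits of size $2^{p^{o(1)}}$. This contradicts Håstad's theorem [10] that depth $d$ requires size $2^{\Omega(p^{1/(d-1)})}$. □

For constant $k$, the $O(\log S)$ bits of weight used in [5] are therefore optimal, even if polylogarithmically many patterns are allowed. By Corollary 1, the same proof applies to any family of pattern groups of bounded exponent whose elements are encoded by $(\log S)^{O(1)}$ bits.

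### 4.2 Conjunctions of Permutation Branching Programs

Consider $r$ permutation branching programs of fixed width $w$, each reading $x_1,\dots,x_n$ once and in this order. Each program accepts when its product lies in a prescribed subset of $\mathsf S_w$. For polynomials of low degree over a finite field, Warning's second theorem [see 16] says that one common zero implies many. We get a statement of the same kind.

**Corollary 2** *If the $r$ programs accept a common input, then every string is within Hamming distance $d=2^{r^{o(1)}}$ of a commonly accepted input. In particular, at least $2^n/(n+1)^d$ inputs are commonly accepted. If the conjunction of the programs computes $x_1\wedge\dots\wedge x_n$, then*
$$r\ge(\log n)^{\Omega(\log\log n/\log\log\log n)}.$$

*Proof* Together the programs compute a product $\Pi(x)$ in $\mathsf S_w^{\,r}$. Lemma 1 gives the first statement with $d=D(\mathsf S_w^{\,r})-1$. The second follows because a ball of radius $d$ has at most $(n+1)^d$ points. If only $1^n$ is accepted, then $n\le d$. Theorem 1 gives $\log\log n=O(\varphi(r))$, which rearranges to the stated bound. □

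## 5 Open Problems

Two questions remain. First, the only lower bound that we know for $D(\mathsf S_5^{\,r})$ is linear in $r$. Is there a polynomial upper bound, as there is for solvable groups? This would give subset-sum over $\mathsf S_5^{\,r}$ polynomial certificates in the sense of [20]. Our proof loses mainly by waiting for identical small diagonals to recur.

Second, the encoding of weights by cycles shows that $D(\mathsf S_B)\ge2^{\Omega(\sqrt{B\log B})}$. Is $D(\mathsf S_B)\le2^{B^{1/2+o(1)}}$, so that no use of non-commuting permutations can force substantially more items than these cycles do?
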